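# The Secrecy Capacity Region of the Gaussian Wiretap Multiple-Access Channel with Arbitrary Powers, to Within o(log SNR) for Generic Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $K$-user Gaussian wiretap multiple-access channel (GW-MAC) with fixed nonzero gains, a separate power constraint for each user, and any noise level at the eavesdropper. The known finite-SNR lattice scheme for $K$ users gives a lower bound on the sum rate, under weak secrecy and a common power constraint. We approximate the whole capacity region by an explicit polytope that depends only on the powers and the noise level. For all nonzero gains, the polytope is an outer bound up to a constant depending only on $K$ and the gains. If 1 and the cross ratios of the gains are rationally independent, the polytope is achievable with strong secrecy to within $o(\log P_{\max})$ bits. For almost all gains, this gap is $O((\log P_{\max})^{K/(K+1)})$. We also obtain a closed form for the sum capacity that is accurate to a constant outside an outage set of gains. The main tool is a jamming code through which strong users protect messages at any lower signal level, at no first-order cost to the receiver at that level.

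## I. Introduction

Structured jamming is what lets secure rates on the GW-MAC grow with power. The Gaussian codes of Tekin and Yener [2] give bounded rates, whereas real alignment gives positive secure degrees of freedom (s.d.o.f.) [3]. For a common power constraint and almost all gains, Xie and Ulukus found the optimal sum s.d.o.f., $\frac{K(K-1)}{K(K-1)+1}$ [4], and then the s.d.o.f. region [5]. Babaheidarian, Salimi and Papadimitratos [1, Theorem 1] combined that alignment with compute-and-forward decoding. They obtained a weakly secure sum rate that is valid at finite SNR and has the optimal slope.

Less is known when users have different strengths. Fritschek and Wunder [6] gave two-user inner and outer bounds that meet for some parameters. Chen and Geng [7] found the secure generalized degrees of freedom (GDoF) of the symmetric channel with one helper. With more transmitters a further effect appears: several strong users can jam above a weak user's signal level, and the question is how much that jamming is worth to the weak user.

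We answer this question for every $K$ and every power profile, with generic fixed gains. Relative to [1, Theorem 1], we pass from the sum rate to the whole region, from a common power to arbitrary powers, and from weak to strong secrecy. We also prove a converse that matches to first order.

In our code, each jammer sends two copies of the same random integer vector, one strong and one weak. Certain changes to these vectors cancel in the strong copies at the eavesdropper and survive in the weak copies. A weak user has enough power to imitate such a change, and it encodes its message by doing so.

Several ingredients are borrowed. Aligning the jammers at the receiver is from [4]. Spaces that are nearly invariant under the gains come from asymptotic alignment [8], [9], and explicit algebraic conditions for alignment appear in [10]. Our random multipliers are in the spirit of Marstrand's projection argument [11]. Constant gaps with outage sets follow [12], [13]. Our converse refines the two converse lemmas of [4] one range of signal levels at a time, using an entropy inequality for sums [14] and entropy between scales as in [15].

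Section II gives the model and Section III the results. Section IV proves achievability and Section V the outer bound. Section VI gives examples and Section VII concludes. The Appendix treats the sum capacity and a coding lemma.

## II. System Model

There are $K\ge2$ users. Over $N$ channel uses, the receiver and the eavesdropper observe

$$\mathbf y=\sum_{i=1}^K h_i\mathbf x_i+\mathbf z,\qquad \mathbf y_E=\sum_{i=1}^K g_i\mathbf x_i+\sigma\mathbf z_E. \tag{1}$$

The noises are independent and standard Gaussian, and $\sigma>0$. The gains are real, nonzero and known to all parties. User $i$ has an independent message $W_i$, uniform on $\lfloor 2^{NR_i}\rfloor$ values. It encodes with private randomness, subject to $\|\mathbf x_i\|^2\le NP_i$. We number the users so that $P_1\ge\dots\ge P_K$. The model of [1] is the case $P_i=P$, $\sigma=1$.

**Definition 1 (Secrecy capacity regions).** Let $W=(W_1,\dots,W_K)$. The region $\mathcal C_w$ is the closure of the set of rate tuples for which some sequence of codes has vanishing error probability and $I(W;\mathbf y_E)/N\to0$. The region $\mathcal C_s\subseteq\mathcal C_w$ is defined by requiring $I(W;\mathbf y_E)\to0$ instead.

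Logarithms are to base 2, and $x^+=\max(x,0)$. For a tuple $R$, the tuple $(R-\Delta)^+$ has entries $(R_i-\Delta)^+$. Put

$$X_i=h_ix_i,\qquad \theta_i=g_i/h_i.$$

The two noiseless outputs are then $\sum_iX_i$ and $\sum_i\theta_iX_i$. Throughout, $\lambda$ is any number such that all $|h_i|$ and $|\theta_i|$ lie in $[2^{-\lambda},2^\lambda]$.

**Definition 2 (Generic gains).** The gains are *generic* if the $K(K-1)+1$ numbers

$$1,\qquad \theta_j/\theta_i\quad(i\ne j) \tag{2}$$

are linearly independent over $\mathbb Q$.

Almost all gains are generic. An explicit example is $\theta_i=\pi^{2^i}$.

## III. Main Results

Define the signal levels

$$a_i=(\tfrac12\log P_i)^+,\qquad a_E=(\log\sigma)^+,\qquad a_{K+1}=0.$$

Let $\tau_1>\dots>\tau_L$ be the distinct positive numbers among $a_1,\dots,a_K$ and $\min(a_E,a_1)$. Thus $L\le K+1$. Set $\tau_{L+1}=0$.

*Band* $l$ is the interval $(\tau_{l+1},\tau_l]$, of width $w_l$. It is reached by users $1,\dots,k_l$, where $k_l=\#\{i:a_i\ge\tau_l\}$. The band is *exposed* if $\tau_l>a_E$, in which case $\tau_{l+1}\ge a_E$. Otherwise it is *hidden*. The exposed bands come first, and there are at most $K$ of them.

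Let $\mathcal P=\mathcal P(a_1,\dots,a_K;a_E)$ be the set of tuples

$$R_i=\sum_{l:\,k_l\ge i}m_{il}$$

for which the nonnegative numbers $m_{il},J_l,c_l$ satisfy

$$\sum_{j\ge l}\Big(J_j+\sum_{i\le k_j}m_{ij}\Big)\le\tau_l\qquad\text{for every }l, \tag{3}$$

$$m_{il}\le c_l\quad(i\le k_l),\qquad \sum_{j\le l}c_j\le\sum_{j\le l}(k_j-1)J_j\qquad\text{for every exposed }l. \tag{4}$$

Here $m_{il}$ is a message rate and $J_l$ is a jamming rate. Constraint (3) says that everything sent at or below a level must fit below that level at the receiver. Constraint (4) says that jamming at rate $J_l$ creates $(k_l-1)J_l$ bits of *cover*. This cover may be spent in band $l$ or in any lower band, and all users of that band may use it simultaneously.

The set $\mathcal P$ is a polytope, and it is closed under decreasing the rates. If $a_1=0$, it is $\{0\}$.

**Theorem 1.** *The following hold for all powers and all $\sigma$.*

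*(a) For all nonzero gains, every $R\in\mathcal C_w$ satisfies*

$$(R-\Delta_0)^+\in\mathcal P,\qquad \Delta_0=(K+1)(3\lambda+\tfrac12).$$

*(b) For all generic gains, there is a function $\Delta(a)=o(a)$ as $a\to\infty$, depending only on the gains, such that every $R\in\mathcal P$ satisfies*

$$(R-\Delta(a_1))^+\in\mathcal C_s.$$

*(c) For Lebesgue-almost all gains, (b) holds with $\Delta(a)=C(1+a)^{K/(K+1)}$, where $C$ depends only on the gains.*

**Corollary 1.** *Fix generic gains. Let $P_i=P^{\alpha_i}$ and $\sigma^2=P^{\alpha_E}$, with $\alpha_1\ge\dots\ge\alpha_K\ge0$ and $\alpha_E\ge0$. As $P\to\infty$, both capacity regions, divided by $\frac12\log P$, converge in Hausdorff distance to $\mathcal P(\alpha_1,\dots,\alpha_K;\alpha_E)$. This polytope is therefore the secure GDoF region.*

This follows from (a) and (b), since $\mathcal P$ scales linearly with the levels.

**Remark 1.** For $\alpha_i=1$ and $\alpha_E=0$ there is a single band. Constraints (3) and (4) reduce to $R_i\le(K-1)(1-\sum_jR_j)$, which is the region of [5].

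For the sum rate we have a closed form and a smaller gap.

**Theorem 2.** *The largest sum rate in $\mathcal P$ is*

$$R_\Sigma=a_1-\sum_{k=1}^K\frac{(a_k-a_E)^+-(a_{k+1}-a_E)^+}{k(k-1)+1}. \tag{5}$$

*Fix $\lambda>0$ and $0<\epsilon<1$. For each choice of powers and $\sigma$ there is a set $\mathcal E\subset\mathbb R^K$ of measure at most $\epsilon$ with the following property. If all $|h_i|,|\theta_i|$ lie in $[2^{-\lambda},2^\lambda]$ and $\theta\notin\mathcal E$, then the weak and strong secrecy sum capacities both lie within $C(K,\lambda)\log(2/\epsilon)$ of $R_\Sigma$.*

**Remark 2.** We do not prove a constant gap for the whole region. Our constants depend on the gains, so the results do not cover cross ratios that grow with the power. The constants are not optimized, and we make no claim of a numerical advantage over [1] at moderate SNR.

## IV. The Achievability Scheme and Analysis of Security

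We design finite constellations for one channel use. The following standard lemma, proved in Appendix B, turns them into block codes.

**Lemma 1.** *Let $V_1,\dots,V_K,U_1,\dots,U_K$ be independent and finitely valued, and write $V=(V_1,\dots,V_K)$. Let $x_i$ be a function of $(V_i,U_i)$ with $x_i^2\le P_i$. Suppose that any two realizations with different $V$ give values of $\sum_iX_i$ at distance at least 1. Then the rates*

$$R_i=\big(H(V_i)-3-I(V;y_E)\big)^+$$

*form a point of $\mathcal C_s$.*

Fix generic gains and a solution of (3) and (4). We may assume $a:=a_1>0$. Implied constants depend only on $K$ and $\lambda$ unless stated otherwise.

### Codebook construction and encoding strategy

**A nearly invariant space.** Put $\xi_j=\theta_j/\theta_1$. Let $E_n\subset\mathbb R$ be the rational span of the monomials in $\xi_2,\dots,\xi_K$ with all exponents in $\{0,\dots,n-1\}$. Fix $n\ge2$, and let $M=\dim E_n$ and $M'=\dim E_{n-1}$. We have $\xi_jE_{n-1}\subseteq E_n$ for $j=1,\dots,K$.

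Choose a basis $t_1,\dots,t_M$ of $E_n$, and put $\phi(u)=\sum_\beta t_\beta u_\beta$. Choose a basis of $E_{n-1}$ and multiply it by a common denominator, so that multiplication by each $\xi_j$ is given by an integer $M\times M'$ matrix $S_j$. Each $S_j$ is injective, and

$$\theta_j\phi(S_1v)=\theta_1\phi(S_jv)\qquad(v\in\mathbb Z^{M'}). \tag{6}$$

Let $B\ge1$ bound the absolute row sums of all the $S_j$, and let $T=\max(1,|t_1|,\dots,|t_M|)$. Fix an integer $q\ge1$ and put $Q=2^q$.

Consider the nontrivial integer combinations of $t_1,\dots,t_M$, and those of the numbers (2), with coefficients of modulus at most $2KBQ$. There are finitely many and none is zero. Let $2^{-\zeta}\le1$ be their least modulus. Define

$$\mu=M(q+\log 2K),\qquad b=\log\!\big(8KL\,2^{3\lambda}BTQ^M(1+a)\big),$$

$$\Gamma=b+\zeta+\log 4L,\qquad s_l=2^{\tau_l-b}.$$

**The transmitted signals.** Each $X_i$ is a sum of contributions from three kinds of *items*. All symbols are independent. The multipliers $\rho,\omega_\beta\in[1,2]$ are public and will be chosen in the next subsection.

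1. A *jamming unit of type $(l,l')$* is defined for exposed bands $l\le l'$, and counts as an item of band $l$. It has its own multipliers $\rho,\omega_1,\dots,\omega_M$. Put
$$\psi(u)=\sum_\beta\omega_\beta u_\beta,\qquad F(u)=s_l\rho\,\phi(u)+s_{l'}\psi(u).$$
Each user $j\le k_l$ draws $u_j$ uniformly from $\{0,\dots,Q-1\}^M$ and adds $F(u_j)$ to $X_j$.

2. Such a unit offers *each* user $i\le k_{l'}$ the slots $j=2,\dots,k_l$. To fill slot $j$, user $i$ draws $v_{ij}$ uniformly from $\{0,\dots,Q-1\}^{M'}$ and adds to $X_i$ the number
$$\frac{\theta_jF(S_1v_{ij})-\theta_1F(S_jv_{ij})}{\theta_i}
=s_{l'}\,\frac{\theta_j\psi(S_1v_{ij})-\theta_1\psi(S_jv_{ij})}{\theta_i}. \tag{7}$$
The equality follows from (6). The strong terms cancel, which is why a weak user can send this signal. A *filled slot* counts as an item of band $l'$. For an unfilled slot we put $v_{ij}=0$.

3. A *plain symbol* of a user $i\le k_l$ is an item of a hidden band $l$. It has its own multiplier $\rho$. The user draws $v$ uniformly from $\{0,\dots,Q^M-1\}$ and adds $s_l\rho v$ to $X_i$.

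The variable $V_i$ consists of the slot vectors and plain symbols of user $i$. The variable $U_i$ consists of its jamming vectors.

**The number of items.** By (4), we can meet the demands $c_1,c_2,\dots$ in order, each from unused jamming in the same or higher bands. This gives numbers $J_{ll'}\ge0$, for exposed $l\le l'$, with

$$\sum_{l'}J_{ll'}\le J_l,\qquad \sum_l(k_l-1)J_{ll'}=c_{l'}.$$

Write $\langle x\rangle=\lfloor(x-\Gamma)^+/\mu\rfloor$, and use $\langle J_{ll'}\rangle$ units of type $(l,l')$. In an exposed band $l$, user $i$ fills $\langle m_{il}\rangle$ slots, or all its slots if it has fewer. In a hidden band it sends $\langle m_{il}\rangle$ plain symbols.

Since $\langle x\rangle\ge(x-\Gamma-\mu)/\mu$, and $m_{il}\le c_l$ in exposed bands, user $i$ has at least

$$\frac{m_{il}-K^2(\Gamma+\mu)}{\mu} \tag{8}$$

message items in band $l$. Let $N_l$ be the total number of items in bands $l,\dots,L$. By (3),

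$$\mu N_l\le\tau_l-\Gamma\qquad\text{whenever }N_l>0. \tag{9}$$

In particular, there are at most $a/\mu\le a$ items.

**Power.** The terms that one item contributes at scale $s_l$, over all users, have total modulus at most $4K2^{2\lambda}BTQ^Ms_l$. Here we used $MQ\le Q^M$. By the choice of $b$,

$$\text{the terms at the scale of band }l\text{ have total modulus at most }\frac{2^{\tau_l-\lambda}}{2L}. \tag{10}$$

Only users $i\le k_l$ send such terms. Hence a user with $a_i=0$ is silent, and every other user has $|X_i|\le2^{a_i-\lambda}$. In both cases $x_i^2\le P_i$.

If a hidden band exists, then $\sigma=2^{a_E}$. By (10), the plain symbols together contribute at most $\sigma$ in modulus to $y_E$.

### Decoding strategy

Define the *state* to be the list of all message symbols, together with the sum $\sum_ju_j$ of each jamming unit. The noiseless output $\sum_iX_i$ is a linear function of the state.

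**Lemma 2.** *The multipliers can be chosen so that distinct states give noiseless outputs at distance at least 1.*

*Proof.* Draw all multipliers independently and uniformly from $[1,2]$. Fix a nonzero difference of two states, and let $l$ be the least index of a band containing an item on which they differ. The output difference is a linear form in the multipliers. We claim that one of its coefficients has modulus at least $s_l2^{-\zeta}$.

If the states differ on a jamming unit or a plain symbol of band $l$, the coefficient of that item's $\rho$ has this property.

Otherwise they differ on a slot of band $l$. The unit offering this slot lies in a band of index at most $l$, so its jamming sum is the same in both states. Let $d_{ij}$ be the differences of its slot vectors. By (7), the coefficient of its multiplier $\omega_\beta$ is $s_l$ times

$$\sum_i\sum_{j\ge2}\Big(\frac{\theta_j}{\theta_i}(S_1d_{ij})_\beta-\frac{\theta_1}{\theta_i}(S_jd_{ij})_\beta\Big). \tag{11}$$

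This is an integer combination of the numbers (2), with coefficients of modulus at most $2KBQ$.

Suppose that (11) vanishes for every $\beta$. For $j\ge2$ and $i\ne j$, the coefficient of $\theta_j/\theta_i$ gives $S_1d_{ij}=0$, so $d_{ij}=0$. The coefficient of $\theta_1/\theta_j$ then gives $S_jd_{jj}=0$, so $d_{jj}=0$. This contradicts the choice of the slot and proves the claim.

Condition on all multipliers except the one given by the claim. The output difference then has modulus below 1 with probability at most

$$2^{1+\zeta}/s_l=2^{1+\zeta+b-\tau_l}.$$

Each item has at most $(2KQ)^M=2^\mu$ possible differences. By (9), at most $2^{\tau_l-\Gamma}$ state differences have least index $l$. The probability that some nonzero difference gives an output below 1 in modulus is therefore at most $L\,2^{1+\zeta+b-\Gamma}=\frac12$. ∎

We fix such multipliers.

### Proof of strong secrecy

For each jamming unit define

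$$\tilde u_1=u_1-\sum_i\sum_{j\ge2}S_jv_{ij},\qquad \tilde u_j=u_j+\sum_iS_1v_{ij}\quad(j\ge2).$$

By the left side of (7) and the linearity of $F$, the unit and all its slots contribute exactly $\sum_j\theta_jF(\tilde u_j)$ to $y_E$.

Each coordinate of each $\tilde u_j$ takes at most $K^2BQ$ values. Given the slot vectors, these coordinates are independent and uniform on $Q$ values. The vectors $\tilde u_j$ thus reveal at most $KM\log(K^2B)$ bits about the unit's slot vectors.

There are at most $a/(Mq)$ units. They are independent of one another and of the plain symbols. The plain symbols reach the eavesdropper with amplitude at most $\sigma$, so they reveal at most $\frac12$ bit through its noise. Giving the eavesdropper all these observations separately, we obtain

$$I(V;y_E)\le\frac{aK\log(K^2B)}q+\frac12. \tag{12}$$

Every message item has entropy at least $M'q$, and $M'q\le\mu$. Since $R_i\le a$, (8) gives

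$$H(V_i)\ge R_i-a\Big(1-\frac{M'}M+\frac{\log 2K}q\Big)-LK^2(\Gamma+\mu).$$

Lemmas 1 and 2 now give $(R-\Delta)^+\in\mathcal C_s$, with

$$\Delta=O\!\left(a\Big(1-\frac{M'}M+\frac{\log 2B}q\Big)+Mq+\log(BT)+\zeta+\log(2+a)\right). \tag{13}$$

*Proof of Theorem 1(b).* We have $1\le\dim E_n\le n^{K-1}$, so these dimensions do not grow exponentially. Given $\eta>0$, we can therefore choose $n$ with $M'/M>1-\eta$. This fixes $B$ and $T$. Next choose $q>\eta^{-1}\log 2B$, which fixes $\zeta$.

These choices depend only on $\eta$ and the gains. Thus (13) is $O(\eta a+\log(2+a))$ plus a constant independent of the powers and of $\sigma$. Since $\eta$ is arbitrary, (b) follows. ∎

*Proof of Theorem 1(c).* We use Mikhailov's theorem [16]. For almost every $\xi\in\mathbb R^d$ there is $c>0$ such that every nonzero integer polynomial $f$ satisfies

$$|f(\xi)|\ge\exp\!\big(-c(\deg f+\ln\|f\|_\infty)^{d+1}\big),$$

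where $\|f\|_\infty$ is the largest modulus of a coefficient. For almost all gains this applies to $(\xi_2,\dots,\xi_K)$, with $d=K-1$. From here on, constants may depend on the gains.

These $\xi_j$ are algebraically independent. Hence the gains are generic, and we may use the monomials as bases. Then

$$M=n^{K-1},\qquad M'=(n-1)^{K-1},\qquad B=1,\qquad \log T=O(n).$$

Take $q=n$. After multiplication by $\xi_2\cdots\xi_K$, every combination in the definition of $\zeta$ is an integer polynomial of degree $O(n)$ with coefficients bounded by $2^{O(n)}$. So $\zeta=O(n^K)$, and (13) becomes $O(a/n+n^K+\log(2+a))$. Choosing $n=\lceil(2+a)^{1/(K+1)}\rceil$ proves (c). ∎

## V. The Outer Bound

Let $A\in\mathbb R^N$ have finite second moment, and let $G$ be an independent standard Gaussian vector. Define

$$\Phi_t(A)=\tfrac1NI(A;A+2^tG),\qquad I_t(W;A)=\tfrac1NI(W;A+2^tG),$$

$$D_l(A)=\Phi_{\tau_{l+1}}(A)-\Phi_{\tau_l}(A).$$

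Thus $D_l(A)$ is the information that $A$ carries in band $l$. We define $\Phi_t(A|W)$ and $D_l(A|W)$ by conditioning on $W$. By the chain rule,

$$\Phi_t(A)=\Phi_t(A|W)+I_t(W;A). \tag{14}$$

**Lemma 3.** *The following statements hold, as do their conditional versions.*

*(i) We have $0\le D_l(A)\le w_l$. If $|\log|c||\le\lambda$, then $\Phi_t(cA)\le\Phi_t(A)+\lambda$ and $D_l(cA)\ge D_l(A)-\lambda$.*

*(ii) If $A$ and $A'$ are independent, then $\Phi_t(A+A')\le\Phi_t(A)+\Phi_t(A')$ and $D_l(A+A')\ge D_l(A)$.*

*Proof.* By data processing, $\Phi_t(A)$ is nonincreasing in $t$. Adding independent noise cannot decrease differential entropy, so $\Phi_t(A)+t$ is nondecreasing. Also, $\Phi_t(cA)=\Phi_{t-\log|c|}(A)$. Scaling therefore moves both terms of $D_l$ in the same direction, each by at most $\lambda$. This proves (i).

For (ii), note that

$$\Phi_t(A+A')-\Phi_t(A)=\tfrac1NI(A';A+A'+2^tG).$$

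The right side is at most $\Phi_t(A')$ and is nonincreasing in $t$. ∎

*Proof of Theorem 1(a).* Since $\mathcal P$ is closed, it suffices to treat an achievable $R$. Take a code, and put $X_\Sigma=\sum_iX_i$ and $X_E=\sum_i\theta_iX_i$, now as vectors in $\mathbb R^N$. Fano's inequality and weak secrecy give

$$I_0(W;X_\Sigma)\ge\sum_iR_i-\varepsilon,\qquad I_t(W;X_E)\le\varepsilon\quad(t\ge a_E), \tag{15}$$

where $\varepsilon\to0$ along the code sequence. The users are independent, so the chain rule and data processing give

$$I_t(W;X_\Sigma)\le\sum_iI_t(W_i;X_i). \tag{16}$$

We have $I_0(W_i;X_i)\le R_i$ for every $i$. With (15) and (16), this implies $I_0(W_i;X_i)\ge R_i-\varepsilon$. The power constraint gives

$$\Phi_t(X_i)\le\kappa:=\lambda+\tfrac12\qquad(t\ge a_i). \tag{17}$$

Define

$$J_l=D_l(X_\Sigma|W),\qquad r_{il}=D_l(X_i|W),\qquad m_{il}=D_l(X_i)-r_{il},\qquad c_l=\max_{i\le k_l}m_{il}.$$

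By (14), $m_{il}=I_{\tau_{l+1}}(W_i;X_i)-I_{\tau_l}(W_i;X_i)\ge0$. By Lemma 3(ii), $r_{il}\le J_l$. We show that these numbers nearly satisfy the definition of $\mathcal P$.

*The rates.* The bands reached by user $i$ partition $(0,a_i]$. By (17),

$$\sum_{l:\,k_l\ge i}m_{il}=I_0(W_i;X_i)-I_{a_i}(W_i;X_i)\ge R_i-\kappa-\varepsilon. \tag{18}$$

*The receiver constraint.* By (14), (15) and (16),

$$\begin{aligned}
\sum_{j\ge l}\sum_{i\le k_j}m_{ij}
&\le\sum_i\big[I_0(W_i;X_i)-I_{\tau_l}(W_i;X_i)\big]\\
&\le I_0(W;X_\Sigma)-I_{\tau_l}(W;X_\Sigma)+\varepsilon\\
&=\sum_{j\ge l}\big[D_j(X_\Sigma)-J_j\big]+\varepsilon
\;\le\;\tau_l-\sum_{j\ge l}J_j+\varepsilon.
\end{aligned}$$

This is (3), up to $\varepsilon$.

*The cover constraint.* Let $l$ be exposed, and put $t=\tau_{l+1}\ge a_E$. Using (15), then Lemma 3, then (17), we get

$$\begin{aligned}
\sum_{j\le l}D_j(X_E)\le\Phi_t(X_E)
&\le\Phi_t(X_E|W)+\varepsilon\\
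&\le\sum_i\Phi_t(X_i|W)+K\lambda+\varepsilon\\
&\le\sum_{j\le l}\sum_{i\le k_j}r_{ij}+K(\kappa+\lambda)+\varepsilon.
\end{aligned} \tag{19}$$

Let user $i(j)$ attain the maximum that defines $c_j$. By Lemma 3,

$$D_j(X_E)\ge D_j(X_{i(j)})-\lambda=c_j+r_{i(j),j}-\lambda.$$

Insert this in (19) and cancel $r_{i(j),j}$. In band $j$ there remain $k_j-1$ terms $r_{ij}$, each at most $J_j$. Since $l\le K$,

$$\sum_{j\le l}c_j\le\sum_{j\le l}(k_j-1)J_j+\gamma+\varepsilon,\qquad \gamma=K(\kappa+2\lambda).$$

*Removing the error terms.* All the variables lie in $[0,a_1]$, so passing to a convergent subsequence removes $\varepsilon$. On the exposed bands, define $c'_l$ by

$$\sum_{j\le l}c'_j=\Big(\sum_{j\le l}c_j-\gamma\Big)^+,$$

and replace $c_l$ by $c'_l$ and $m_{il}$ by $\min(m_{il},c'_l)$. Now (3) and (4) hold exactly. Each user loses at most $\sum_l(c_l-c'_l)\le\gamma$. By (18), its total loss is at most $\kappa+\gamma\le\Delta_0$. ∎

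## VI. Examples

We evaluate Corollary 1 for generic gains and $\alpha_E=0$.

**Unequal powers.** Let $K=3$ and $(\alpha_i)=(2,2,1)$. By (5), the secure sum GDoF is $2-\frac13-\frac17=\frac{32}{21}$. An optimal common-power scheme gives $\frac{28}{21}$ when run by the two strong users, and $\frac{18}{21}$ when run by all three at the weakest power.

**Moving cover between bands.** Let $K=5$ and $(\alpha_i)=(7,7,5,5,3)$. The three bands are reached by 2, 4 and 5 users. Take

$$J_1=2,\qquad c_2=c_3=1,\qquad m_{32}=m_{42}=m_{33}=m_{43}=m_{53}=1,$$

with all other variables zero. This gives the point $(0,0,2,2,1)$. Users 3, 4 and 5 obtain a sum GDoF of 5, which is their limit even without an eavesdropper.

This point would be infeasible if each band had to supply its own cover, that is, if $c_l\le(k_l-1)J_l$. Indeed, a sum of 5 for these users forces $J_2=J_3=0$ in (3). Here all the cover is created in the top band, and half of it passes over the middle band to be spent in the lowest one.

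## VII. Conclusion

For generic fixed gains, the polytope (3)–(4) describes the secrecy capacity region of the $K$-user GW-MAC to first order, uniformly over the powers and the eavesdropper's noise level. Its sum-rate value is accurate to a constant outside an outage set. We leave open the true order of the gap for the whole region.

## Appendix

### A. Proof of Theorem 2

**The maximum over $\mathcal P$.** For an exposed band with $k=k_l$, put

$$p_l=\frac{k(k-1)}{k(k-1)+1},\qquad q_l=\frac{k}{k(k-1)+1}.$$

For a hidden band put $p_l=1$. Then $R_\Sigma=\sum_lp_lw_l$. The $p_l$ are nondecreasing in $l$, and the $q_l$ are nonincreasing.

Write $m_l=\sum_{i\le k_l}m_{il}$. Summation by parts in (3) gives

$$\sum_lp_l(J_l+m_l)\le\sum_lp_lw_l.$$

In an exposed band, $m_l\le k_lc_l$. Summation by parts in (4) therefore gives

$$\sum_l(1-p_l)m_l\le\sum_{l\text{ exposed}}q_lc_l\le\sum_{l\text{ exposed}}q_l(k_l-1)J_l\le\sum_lp_lJ_l.$$

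Adding the two bounds yields $\sum_lm_l\le R_\Sigma$. For equality, give each hidden band to user 1, and in each exposed band take

$$J_l=\frac{w_l}{k_l(k_l-1)+1},\qquad m_{il}=c_l=(k_l-1)J_l.$$

This proves (5). By Theorem 1(a), both sum capacities are at most $R_\Sigma+K\Delta_0$.

**A Diophantine estimate.** We use the following form of [17, Proposition 2.3]. Let $f$ be an analytic map from an open set $\Omega\subset\mathbb R^K$ to $\mathbb R^d$. Assume that $1,f_1,\dots,f_d$ are linearly independent over $\mathbb R$ on each component of $\Omega$, and let $\Theta\subset\Omega$ be compact. Then there are $C,\alpha>0$ such that, for all $Q\ge1$ and $0<\delta<1$,

$$|p+r\cdot f(\theta)|\ge\delta Q^{-d}\quad\text{for all nonzero }(p,r)\in\mathbb Z\times\mathbb Z^d\text{ with }\|r\|_\infty<Q, \tag{20}$$

except on a subset of $\Theta$ of measure at most $C\delta^\alpha$. To obtain this form, take $\varepsilon=\delta^{1/(d+1)}$ and $t_i=\ln(Q/\varepsilon)$ in that proposition, and cover $\Theta$ by finitely many of its balls.

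We apply this for $k=2,\dots,K$, with $d=k(k-1)$,

$$f(\theta)=(\theta_j/\theta_i)_{i\ne j,\ i,j\le k},\qquad \Theta=\{\theta:2^{-\lambda}\le|\theta_i|\le2^\lambda\text{ for all }i\}.$$

The hypothesis holds because the entries of $f$ are distinct nonconstant Laurent monomials. Choose $\delta$ so that each exceptional set has measure at most $\epsilon/K$. We can do so with $\log(1/\delta)=O(\log(2/\epsilon))$.

**The scheme.** The maximizer above moves no cover between bands, so we use the alignment of [4] separately in each band. Put $\gamma=\log(4K^2L\,2^{3\lambda}/\delta)$. Leave unused every band with $w_l<\gamma$ and every exposed band with $k_l=1$.

In a remaining exposed band, set

$$k=k_l,\qquad d=k(k-1),\qquad Q=\lfloor2^{(w_l-\gamma)/(d+1)}\rfloor,\qquad \nu=2^{\tau_{l+1}+1}Q^d/\delta.$$

User $i\le k$ adds to $X_i$ the signal

$$\nu\Big(u_i+\sum_{j\le k,\ j\ne i}\frac{\theta_j}{\theta_i}v_{ij}\Big),$$

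where all symbols are independent and uniform on $\{0,\dots,Q-1\}$. In a remaining hidden band, user 1 adds $2^{\tau_{l+1}+1}v$, with $v$ uniform on $\{0,\dots,\lfloor2^{w_l-\gamma}\rfloor-1\}$. The symbols $v_{ij}$ and $v$ make up $V$. The choice of $\gamma$ ensures (10), and hence the power constraints.

Let $\mathcal E$ be the union of the at most $K$ exceptional sets for these values of $k$ and $Q$. Suppose that $\theta\in\Theta\setminus\mathcal E$. Take two realizations with different $V$, and let $l$ be the least index of a band where the message symbols or $\sum_iu_i$ differ.

This band contributes at least $2^{\tau_{l+1}+1}$ in modulus to the output difference. In an exposed band this follows from (20), and in a hidden band it is immediate. By (10), the lower bands contribute at most $2^{\tau_{l+1}}$. The two outputs therefore differ by at least 1.

At the eavesdropper, an exposed band contributes $\nu\sum_j\theta_j(u_j+\sum_{i\ne j}v_{ij})$. Each bracket takes at most $kQ$ values and is uniform on $Q$ values given $V$, independently of the other brackets. So the band reveals at most $k\log k$ bits. The hidden bands together reveal at most $\frac12$ bit, as in (12). Hence

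$$I(V;y_E)\le K^2\log K+\tfrac12,\qquad H(V)\ge R_\Sigma-L(\gamma+K^2).$$

Lemma 1 gives a strongly secure sum rate of at least $R_\Sigma-O(\log(2/\epsilon))$. ∎

### B. Proof of Lemma 1

The pair $(y,\lfloor z\rfloor)$ confines $\sum_iX_i$ to a half-open unit interval, so it determines $V$. Thus $H(V|y)\le H(\lfloor z\rfloor)<3$, and $I(V_i;y)>H(V_i)-3$.

Let $O_i=(y_E,(V_j)_{j\ne i})$. By independence, $I(V_i;O_i)\le I(V;y_E)$. For each user with $R_i>0$, we can therefore choose $R_i'$ with

$$R_i'>I(V_i;O_i),\qquad R_i+R_i'<I(V_i;y).$$

This user draws a codebook $\mathcal B_i$ with $\lceil2^{NR_i'}\rceil$ words per message, all letters being i.i.d. copies of $V_i$. It sends a uniformly chosen word belonging to its message. A user with $R_i=0$ draws $V_i$ afresh at each time. All users draw $U_i$ afresh at each time. The power constraints then hold symbol by symbol.

Averaged over the other codebooks, user $i$ sees the memoryless channel $V_i\to y$. Its expected error probability tends to zero by the channel coding theorem.

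For secrecy, the chain rule and the independence of the users give

$$I(W;\mathbf y_E\mid\mathcal B_1,\dots,\mathcal B_K)\le\sum_{i:\,R_i>0}I(W_i;O_i^N\mid\mathcal B_i).$$

We bound each term by the resolvability argument of [18]. Let $\imath_N$ be the information density of $N$ independent copies of $(V_i,O_i)$. The term is at most the expected divergence of the law of $O_i^N$ given $(W_i,\mathcal B_i)$ from its i.i.d. law. Apply Jensen's inequality to the words of the same message that were not sent. For $0<s\le1$, this bounds the term by

$$\mathbb E\log\big(1+2^{\imath_N-NR_i'}\big)\le\frac2s\Big(2^{-sR_i'}\,\mathbb E\,2^{s\imath_1}\Big)^N.$$

Since $V_i$ is finitely valued, $\imath_1$ is integrable and bounded above. Hence $s^{-1}\log\mathbb E\,2^{s\imath_1}\to I(V_i;O_i)<R_i'$ as $s\to0$. For small $s$, the bound decays exponentially in $N$.

The expected sum of the error probability and the leakage thus tends to zero. Some sequence of fixed codebooks therefore makes both vanish. ∎
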